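# Exact top-$k$ selection over lossy one-way gossip via collision counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast gossip algorithms for exact top-$k$ selection rely on a quantity that every exchange conserves. That invariant is lost when agents overhear changing neighbors and a sender never learns who received its packet. We show that exact selection can still be fast. Consider $n$ anonymous agents that know $n$, share a round counter, and hold scores quantized to $M$ levels. Contacts are independent, and their mean matrices are doubly stochastic with a known constant spectral gap. Our algorithm finds the $k$-th largest score with high probability in $(1+k/n^{1/3})\,\mathrm{polylog}(nM)$ rounds, using packets of about $2\log_2k$ bits and a constant number of working registers. Under unknown asymmetric loss rates with fixed stationary weights of bounded ratio, the time remains polylogarithmic for $k$ up to a smaller power of $n$. For packets with $Q$ possible values and $k\le n/2$, we prove a worst-case lower bound of $\Omega(k/Q)$ rounds. In the doubly stochastic case we match it within a factor $k^{\varepsilon}\,\mathrm{polylog}(nM)$ whenever $Q\ge3$ and $\min\{k,Q\}\le n^{1/3}$.

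## I. Introduction

A team of sensors or robots usually gathers far more data than it can send to a remote station. Each agent therefore scores its data, and only the agents with the $k$ largest scores transmit. Zhang and Vasconcelos [1] identify these agents by minimizing a smoothed pinball loss with the EXTRA algorithm. Their method needs no spanning tree, keeps two numbers per agent, and broadcasts one number per round. It assumes a fixed graph with reliable links, and they list communication imperfections and gossip as future work.

This paper treats the two difficulties together. In every round each agent broadcasts one short packet and overhears at most one random neighbor. There are no acknowledgments, and the same two agents may never meet again. The agents must nevertheless determine the top-$k$ set exactly.

### A. Motivation

Either difficulty is manageable alone. On a fixed sparse graph, a lost packet can be repeated. In reliable gossip, one agent gives up exactly what another receives. Together they remove the conservation law on which fast exact methods depend. For example, the dual variables in [1] sum to zero because each link changes its two endpoints by opposite amounts. A single one-way loss destroys this property.

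Some methods need no such invariant, but their cost grows with $k$. Flooding the list of the best scores, the STop-$k$ baseline of [1], uses $k$ numbers per packet. Extracting one maximum at a time uses $k$ flooding phases. We ask whether this linear cost is necessary.

### B. Contributions

Let $\gamma$ be the spectral gap of the mean contact matrices and $Q\ge3$ the number of possible packets. The notation $\widetilde O$ hides powers of $\log(nM)$. The following results hold in the model of Section III.

1. For doubly stochastic mean matrices, possibly directed and time-varying, and $Q\ge k^2$, we solve exact selection in
$$\widetilde O\Big(\gamma^{-2}\big(1+k/(\gamma n)^{1/3}\big)\Big)$$
rounds with a constant number of working registers. For constant $\gamma$ and $k\le n^{1/3}$, a cost linear in $k$ becomes polylogarithmic.

2. We determine how time trades against packet length. For $k\le n/2$, every algorithm needs $\Omega(k/Q)$ rounds on a lossy complete graph. For doubly stochastic networks with constant gap, $3\le M\le n^{O(1)}$ and $\min\{k,Q\}\le n^{1/3}$, the worst-case complexity is $(1+k/Q)\,n^{o(1)}$. The trade-off extends to real-valued packets in Gaussian noise at high signal-to-noise ratio.

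3. We allow unknown asymmetric loss rates, under which ordinary averaging is biased. If the mean matrices share stationary weights within a fixed factor $\Gamma$ of uniform, the first result holds with the exponent $1/3$ replaced by $1/(6\Gamma^2)$.

We do not prove that the exponent $1/3$ is optimal when both $k$ and $Q$ exceed $n^{1/3}$. The results are asymptotic, and their logarithmic factors are large.

### C. Related Work

Kuhn, Locher and Wattenhofer [2] studied selection over a reliable static network. For reliable uniform gossip, Kempe, Dobra and Gehrke [3] obtained $O(\log^2n)$ rounds, and Haeupler, Mohapatra and Su [4] obtained the optimal $O(\log n)$. The latter algorithm tolerates random agent failures. However, its exact counts come from push-sum, which conserves mass only if a sender knows whether its packet was delivered. The adversarially robust algorithms of [5] compute approximate quantiles.

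Optimization-based quantile estimation has been studied under additive link noise [6], [7] and under pairwise asynchronous gossip [8]. Running sums repair packet losses exactly [9], but they need memory for each neighbor and repeated use of the same link. Counting by propagating random minima [10] is insensitive to losses, but needs about $k^2$ minima to separate $k$ from $k-1$. In the noisy pull model, the time bound of [11] for a majority with margin one is at least linear in the number of sources. We know of no earlier published algorithm for our model that uses logarithmic packets and $k^{1-\Omega(1)}$ rounds.

Several ingredients are borrowed. Polynomial approximation is the basis of optimal support-size estimation [12]. Estimating a product of probabilities by repeated selection and replication is the Feynman–Kac particle method [13]. Amplification by three-sample majority is standard in gossip [4], [14]. Bounded analytic functions that are very small near $1$ appear in lossy population recovery [15]. Our lower bound is related to the indistinguishability arguments of [16] and to privacy amplification by shuffling [17]. The new step is to evaluate a rounding polynomial collectively, accurately enough to give an exact count, without any conserved quantity.

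### D. Paper Organization

Section II explains the idea, and Section III defines the model. Section IV reduces exact counting to the existence of a rounding polynomial, and Section V constructs three such polynomials. Section VI proves the upper and lower bounds, and Section VII concludes. The lemmas are proved in the Appendix.

## II. Prelude: Counting Without Conservation

This section is informal and is not used in the proofs.

Suppose that $z$ agents must be counted and that each advertises a different key. After $S$ rounds, key $u$ has been picked up a number of times proportional to $x_u=1\pm S^{-1/2}$. The linear estimate $\sum_ux_u$ has error about $\sqrt{z/S}$. It becomes exact only after about $z$ rounds.

Now consider $\sum_u(2x_u-x_u^2)$. Each summand equals $1-(1-x_u)^2$, so the first-order error disappears. A polynomial that vanishes at $0$ and is very flat near $1$ removes almost all of the error.

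Evaluating such a polynomial requires the power sums $\sum_ux_u^m$, which are scaled collision probabilities. Suppose every agent holds a copy of some key. An individual agent rarely overhears the key it holds, but this happens about $n/z$ times per round across the network. The agents that saw a collision can replicate their keys and repeat the experiment to reach the next power. Each stage has relative noise about $\sqrt{z/n}$, which is below the required $1/z$ when $z^3\ll n$.

## III. Problem Setup

Agent $i\in[n]$ holds a score $s_i\in\{0,\Delta,\dots,(M-1)\Delta\}$, as in the quantized setting of [1]. Ties are allowed and $n\ge2$.

**Definition 1 (Top-$k$ selection).** Let $m(x)=|\{i:s_i\ge x\}|$. The $k$-th largest score is $\theta_k=\max\{x:m(x)\ge k\}$. Each agent must decide whether $s_i\ge\theta_k$.

With the quantile level $(n-k+\frac12)/n$ used in [1], the left derivative of the aggregate pinball loss at $x$ is $k-\frac12-m(x)$. We will compute its sign exactly and then bisect.

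### A. Lossy One-Way Gossip

In round $t$, every agent broadcasts one of $Q\ge3$ symbols. Agent $i$ receives the symbol of agent $j\ne i$ with probability $W^t_{ij}$, and receives nothing with probability $W^t_{ii}$. These draws are independent across receivers and rounds. The row-stochastic matrices $W^t$ are fixed in advance and unknown to the agents. A receiver sees only the symbol, and a sender gets no feedback.

**Assumption 1.** There are $\gamma\in(0,1]$, $\Gamma\ge1$ and weights $\omega_i\in[1/\Gamma,\Gamma]$ with $\sum_i\omega_i=n$ such that, for every $t$, we have $\omega^{\top}W^t=\omega^{\top}$ and
$$\|W^tx\|_\omega\le(1-\gamma)\|x\|_\omega\quad\text{whenever }\omega^\top x=0,$$
where $\|x\|_\omega^2=\sum_i\omega_ix_i^2$.

The case $\Gamma=1$ is the usual assumption of doubly stochastic matrices with $\sigma_2(W^t)\le1-\gamma$. The *mass* of a set of agents is the sum of their weights, which is its size when $\Gamma=1$.

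The agents know $n,k,M,\Delta,\gamma$ and $\Gamma$. They have private coins and a common round counter. They have no identifiers and do not know $\omega$.

**Example 1.** Each agent listens to a uniformly random agent, and each directed link has its own fixed, unknown delivery probability in $[\frac12,1]$. Then $W_{ij}\in[\frac1{2n},\frac1n]$ for $j\ne i$. The stationarity equations give $\omega_j\in[\frac12,2]$. Hence $W\ge\frac1{4n}\mathbf 1\omega^\top$ entrywise, and Assumption 1 holds with $\Gamma=2$ and $\gamma=\frac14$.

### B. Conventions

For a sufficiently large integer constant $\lambda_0$, put
$$\lambda=\max\{\lambda_0,\lceil\log_2(nM)\rceil\},\qquad \tau=\lceil3\lambda/\gamma\rceil,\qquad \kappa=800\,\Gamma\tau\lambda .$$
Constants may depend on $\Gamma$ and on the fixed parameters $L$ and $\varepsilon$ introduced below. We write $a=b\pm c$ for $|a-b|\le c$. One symbol is called *blank*, and the others are *keys*.

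Each failure event in the analysis of the algorithm has probability at most $2e^{-100\lambda}$ given the past. A complete execution involves at most $n^3\lambda^{O(1)}$ such events. The abbreviation "w.h.p." means "outside these events". Their union has probability less than $1/n$.

Every procedure runs for a prescribed number of rounds. The agents therefore stay in step even when a procedure's hypotheses fail.

## IV. Analysis

We first construct procedures for sampling, replication and approximate counting. We then combine them into an exact counter.

### A. Properties of the Gossip Primitives

A *call* lasts $\tau$ rounds. Each agent first loads a symbol into a relay register. In each round it broadcasts this register and overwrites it with any symbol it receives, including blank. At the end, agent $i$ has been *delivered* the symbol loaded by some agent $\pi(i)$.

The origins $\pi(i)$ are dependent, because relay paths merge. The next lemma controls this dependence.

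**Lemma 1.** In each call, $\Pr\{\pi(i)=j\}=(1\pm\frac1{4n})\,\omega_j/n$.

Moreover, fix a number of calls and $\delta\in[1/n,1]$. Let the functions $f^s_i:[n]\to[0,1]$ be determined before call $s$ starts, and put
$$X=\sum_{s,i}\omega_if^s_i(\pi_s(i)),\qquad \mu=\frac1n\sum_{s,i,j}\omega_i\omega_jf^s_i(j).$$
Then w.h.p.
$$|X-\mu|\le\delta\mu+\kappa/\delta. \tag{1}$$
Inequality (1) also holds w.h.p. for a sum $X$ of independent $[0,\Gamma]$-valued variables with mean $\mu$.

*Proof.* See Appendix A. ∎

The procedure **Spread** starts with some agents holding keys and the others blank. It makes $\lceil101\Gamma\kappa\rceil$ calls. In each call every agent loads what it holds, and a blank agent adopts any key delivered to it.

**Lemma 2.**

(a) If some agent holds a key initially, then w.h.p. every agent holds one after Spread.

(b) Let $\phi$ map keys to $[0,1]$ and be determined before Spread starts. Let $N$ be the initial mass of the holders, and let $Y$ be the initial sum of $\omega_i\phi(\mathrm{key}_i)$ over the holders. Put $\delta=\sqrt{\kappa/Y}$. If $\lambda\delta$ is below a sufficiently small constant, then w.h.p. the final keys satisfy
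$$\frac1n\sum_i\omega_i\phi(\mathrm{key}_i)=\big(1\pm O(\lambda\delta)\big)\frac YN .$$

*Proof.* See Appendix B. ∎

By part (a), spreading a single key tells every agent whether a given set is empty. We call this procedure **Or**.

**Lemma 3.** There is a procedure **Estimate** that uses three symbols, $O(\kappa\lambda)$ calls and a constant number of registers, and has the following property. Let a set of agents have mass $a$, and put $\delta=\sqrt{\kappa/a}$. If $\lambda\delta$ is below a sufficiently small constant, then w.h.p. all agents obtain the same number $\hat a=(1\pm O(\lambda\delta))\,a$.

*Proof.* See Appendix C. ∎

### B. From Collisions to an Exact Count

A *batch* is a set of at most $Z$ agents that we wish to count. We need a polynomial that converts the noisy abundance of a key into the number of members that chose it.

**Assumption 2.** For an integer $L\ge1$ and some $\eta\in(0,\frac16]$, the polynomial $F(x)=\sum_{m=1}^dF_mx^m$ satisfies
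$$|F(x)-j|\le\frac1{8Z}\qquad\text{for }j=1,\dots,L\text{ and }\ \frac{j(1-3\eta)}{L\Gamma^2}\le x\le\frac{j(1-\eta)}{L}.$$

Write $\|F\|=\sum_m|F_m|$, and note that $\|F\|\ge\frac12$. The coefficients are read-only constants of the program, like a step-size schedule. For a sufficiently large constant $C_1$, set
$$\xi=\frac{\eta}{C_1\lambda},\qquad S=\lceil\Gamma\kappa/\xi^2\rceil .$$

**Algorithm 1: Counting a batch by collisions**

1. Each member draws one of $K\le Q-1$ keys uniformly at random.
2. Make $S$ calls in which members load their drawn keys and all other agents load blank. Every agent stores the first key delivered to it.
3. Estimate the mass of the agents that stored a key, obtaining $\hat N$. Spread the stored keys. The key now held by agent $i$ is its *base key* $b_i$. Initialize its *running key* as $a_i=b_i$, and set
$$w_1=H=\frac{(1-2\eta)\hat N}{SL\Gamma}.$$
4. For $r=1,\dots,d-1$:
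   - Make one call with the base keys loaded. Agent $i$ *survives* if the key delivered to it equals $a_i$.
   - Estimate the mass of the survivors, obtaining $\hat N_r$. Set $w_{r+1}=w_rH\hat N_r/n$.
   - All other agents erase their running keys. Spread the running keys.
5. Output the integer nearest to $\sum_{m=1}^dF_mw_m$. This sum is accumulated as the $w_m$ are produced.

**Theorem 1 (Exact counting from collisions).** Suppose Assumptions 1 and 2 hold and, for a sufficiently large constant $C_2$,
$$n\ge C_2\,\kappa\,\max\Big\{Z^3\big(d\lambda\|F\|\big)^2,\ Z(\lambda/\eta)^3\Big\}. \tag{2}$$
Suppose the batch has $z\in[1,Z]$ members and no key is drawn more than $L$ times. Then w.h.p. every agent outputs $z$. Algorithm 1 makes $O(\kappa\lambda^2/\eta^2+d\kappa\lambda)$ calls.

*Proof.* The index $u$ ranges over the keys that were drawn. Let $z_u$ and $\zeta_u$ be the number and the mass of the members with key $u$. Let $\zeta=\sum_u\zeta_u\le\Gamma Z$.

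*Step 1: abundances of the keys.* By (2), we have $S\zeta\le\xi n$ and $\xi\ge1/n$. Let $N_u$ be the mass of the agents that store $u$ in line 2, and let $N=\sum_uN_u$.

Lemma 1 with $\delta=1$ gives $N\le2S\zeta+\kappa\le3\xi n$. The agents without a stored key therefore have mass at least $(1-3\xi)n$ throughout line 2.

Now let $f_i^s(j)$ indicate that $i$ has no stored key before call $s$ and that $j$ is a member with key $u$. Then $X=N_u$ and $(1-3\xi)S\zeta_u\le\mu\le S\zeta_u$. Since $\kappa/\xi\le\xi S\zeta_u$, Lemma 1 with $\delta=\xi$ yields
$$N_u=(1\pm5\xi)\,S\zeta_u .$$
In particular, $\sqrt{\kappa/N_u}\le2\xi$.

Let $np_u$ be the mass of the agents with base key $u$. Lemmas 2 and 3 give
$$p_u=(1\pm O(\lambda\xi))\frac{N_u}N,\qquad \hat N=(1\pm O(\lambda\xi))N.$$
Define $x_u=Hp_u$. If $C_1$ is large enough, then
$$(1-3\eta)\frac{\zeta_u}{L\Gamma}\le x_u\le(1-\eta)\frac{\zeta_u}{L\Gamma}.$$
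We have $z_u/\Gamma\le\zeta_u\le\Gamma z_u$, so Assumption 2 applies to $x_u$ with $j=z_u$. Summing over at most $Z$ keys,
$$\Big|\sum_uF(x_u)-z\Big|\le\frac18. \tag{3}$$
We also have $1/(2L\Gamma^2)\le x_u\le1$ and $H=\sum_ux_u\le Z$.

*Step 2: one collision stage.* Let $n\nu_r(u)$ be the mass of the agents with running key $u$ at the start of stage $r$, so that $\nu_1=p$. Write $\langle\nu,\phi\rangle=\sum_u\nu(u)\phi(u)$, and put $\beta=\sqrt{\kappa Z/n}$. Condition (2) gives
$$Zd\lambda\|F\|\beta\le C_2^{-1/2}. \tag{4}$$

Fix a function $\phi$ with values in $[\frac12,1]$. Let $N_r$ be the mass of the survivors, and let $Y$ be the sum of $\omega_i\phi(a_i)$ over the survivors. Apply Lemma 1 with $f_i(j)=\phi(a_i)\mathbf 1\{b_j=a_i\}$ and $\delta=\beta$. Here
$$\mu=\frac nH\langle\nu_r,x\phi\rangle\ge\frac{n}{4L\Gamma^2Z},\qquad \frac\kappa\beta=\frac{\beta n}Z=O(\beta\mu).$$
Hence $Y=(1\pm O(\beta))\mu$. It follows that both $\sqrt{\kappa/Y}$ and $\sqrt{\kappa/N_r}$ are $O(\beta)$.

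By (4), Lemmas 2 and 3 apply, and they give
$$\langle\nu_{r+1},\phi\rangle=(1\pm O(\lambda\beta))\frac Y{N_r},\qquad \hat N_r=(1\pm O(\lambda\beta))N_r.$$
Put $\rho_r=H\hat N_r/n$. Multiplying the two estimates,
$$\rho_r\langle\nu_{r+1},\phi\rangle=\langle\nu_r,x\phi\rangle\pm O(\lambda\beta).$$
Use this for $\phi=1$ and for $\phi=(1+x^j)/2$. By linearity,
$$\rho_r\langle\nu_{r+1},x^j\rangle=\langle\nu_r,x^{j+1}\rangle\pm O(\lambda\beta),\qquad 0\le j\le d. \tag{5}$$

*Step 3: the power sums.* Taking $j=0$ in (5) shows that $\rho_r\le1+O(\lambda\beta)$. Together with (4), this gives $w_r\le2Z$ for all $r\le d$.

For $1\le r<m\le d$, multiply (5) by $w_r$ and take $j=m-r-1$:
$$w_{r+1}\langle\nu_{r+1},x^{m-r-1}\rangle=w_r\langle\nu_r,x^{m-r}\rangle\pm O(Z\lambda\beta).$$
These relations telescope over $r$. Since $w_1\langle\nu_1,x^{m-1}\rangle=\sum_ux_u^m$, we obtain
$$w_m=\sum_ux_u^m\pm O(dZ\lambda\beta).$$
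Consequently,
$$\sum_{m=1}^dF_mw_m=\sum_uF(x_u)\pm O\big(Zd\lambda\|F\|\beta\big).$$
By (4), the last error is at most $\frac18$ when $C_2$ is large. With (3), the sum is within $\frac14$ of $z$ and rounds to $z$. This margin also covers arithmetic with $O(\lambda)$ bits of precision.

Line 2 makes $S$ calls. Line 3 and each of the $d-1$ stages make $O(\kappa\lambda)$ calls. ∎

Two tasks remain. We must find rounding polynomials with small degree and small coefficients, and we must turn batch counts into a selection algorithm.

## V. Polynomial Approximation

The coefficient norm $\|F\|$ plays a role like that of the smoothness constant in [1]. A flatter polynomial has less bias, but it may amplify the collision noise.

### A. Distinct Keys and Uniform Weights

The natural choice $1-(1-x)^d$ has coefficient norm $2^d-1$. A bounded analytic function gives a much smaller norm.

**Lemma 4.** Let $\Gamma=1$, $L=1$ and $\eta=1/(6\ln(16Z))$. Assumption 2 holds for a polynomial with $d=O(\log^2(2Z))$ and $\|F\|\le2d$.

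*Proof.* See Appendix D. ∎

### B. Repeated Keys

Distinct keys require about $Z^2$ symbols. With fewer symbols, the polynomial must also recognize small multiplicities.

**Lemma 5.** Let $\Gamma=1$, fix $\alpha\in(0,\frac13]$, and put $L=\lceil1/\alpha\rceil$. There are a polynomial $F$ and a constant $c>0$, both depending only on $\alpha$, such that Assumption 2 holds with $\eta=cZ^{-\alpha}$ for every $Z\ge1$.

*Proof.* See Appendix E. ∎

### C. Unknown Weights

When $\Gamma>1$, the polynomial must be flat on an interval of constant length.

**Lemma 6.** Let $L=1$ and $\eta=\frac16$. For every fixed $\Gamma$, Assumption 2 holds for a polynomial with $d=O(\log(2Z))$ and $\|F\|=O(Z^{1.4\Gamma^2})$.

*Proof.* See Appendix F. ∎

## VI. Complexity of Top-$k$ Selection over Lossy Gossip

The selection algorithm uses a batch size $Z\ge600\lambda$. It also uses a *counter*, which is a procedure that returns the size of a nonempty batch unless the members' random choices overlap too much. Both are specified in the proof of Theorem 2.

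**Algorithm 2: Top-$k$ selection**

Find $\theta_k$ by bisection over the $M$ levels. To decide whether $m(x)\ge k$, mark the agents with $s_i\ge x$ and proceed as follows.

1. Run $O(\lambda)$ trials. In each trial, every marked agent volunteers with probability $1/(4k)$, and Or detects whether anyone did. If more than half of the trials have a volunteer, answer yes.
2. Otherwise, each marked agent joins one of $\lceil16k/Z\rceil$ batches uniformly at random.
3. Process the batches in turn, using Or to detect the empty ones. Run the counter $O(\lambda)$ times on each nonempty batch, with fresh random choices, and keep the majority value.
4. Answer yes if the batch counts sum to at least $k$, and no otherwise.

**Theorem 2 (Round complexity of exact selection).** Suppose Assumption 1 holds and $Q\ge3$. With probability at least $1-1/n$, Algorithm 2 gives every agent the value $\theta_k$. Each agent uses a constant number of working registers of $O(\lambda+\log(1/\gamma))$ bits. The number of rounds $T$ satisfies the following bounds.

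(a) If $\Gamma=1$ and $Q\ge k^2$, then
$$T=\widetilde O\bigg(\frac1{\gamma^2}\Big(1+\frac{k}{(\gamma n)^{1/3}}\Big)\bigg).$$

(b) If $\Gamma=1$, then for every fixed $\varepsilon\in(0,1]$,
$$T=\widetilde O\bigg(\frac{k^\varepsilon}{\gamma^2}\Big(1+\frac kQ+\frac{k}{(\gamma n)^{1/3}}\Big)\bigg).$$

(c) If $\Gamma$ is any fixed constant and $Q\ge k^2$, then
$$T=\widetilde O\bigg(\frac1{\gamma^2}\Big(1+\frac{k}{(\gamma n)^{1/(6\Gamma^2)}}\Big)\bigg).$$

*Proof.* *Parameters.* For a sufficiently large constant $C_3$, put
$$n_*=\frac{n}{C_3\kappa\lambda^{10}}=\Omega\Big(\frac{\gamma n}{\lambda^{12}}\Big).$$
Let $\alpha=\varepsilon/3$. Choose $Z_*$ from the table, and set $Z=\max\{\lfloor Z_*\rfloor,600\lambda\}$.

| Case | $Z_*$ | Number of keys $K$ | Polynomial |
|---|---|---|---|
| (a) | $\min\{n_*^{1/3},\sqrt{(Q-1)/5}\}$ | $5Z^2$ | Lemma 4 |
| (b) | $\min\{n_*^{1/3},(Q-1)^{1/(1+\alpha)},k\}$ | $\lceil Z^{1+\alpha}\rceil$ | Lemma 5 |
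| (c) | $\min\{n_*^{1/(6\Gamma^2)},\sqrt{(Q-1)/5}\}$ | $5Z^2$ | Lemma 6 |

Suppose first that $Z_*\ge600\lambda$. The counter is then Algorithm 1, and $K\le Q-1$. The maximum in (2) is $O(Z^3\lambda^{10})$ in cases (a) and (b). In case (c) it is $O(Z^{3+2.8\Gamma^2}\lambda^4)$, and $3+2.8\Gamma^2\le6\Gamma^2$. Hence (2) holds in every case.

Call a run *overloaded* if some key is drawn more than $L$ times. This has probability at most $\binom Z{L+1}K^{-L}$. In cases (a) and (c), the bound is at most $\frac1{10}$. In case (b), it is at most $Z^{1-\alpha L}/(L+1)!\le\frac1{24}$. By Theorem 1, a run that is not overloaded is correct w.h.p.

Suppose next that $Z_*<600\lambda$. We then use a simpler counter. Each member picks one of $5Z^2$ time slots, and the agents count the occupied slots with one Or per slot. Call the run overloaded if two members pick the same slot. This again has probability at most $\frac1{10}$, and otherwise the run is correct w.h.p.

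*Correctness.* A trial in line 1 has a volunteer with probability at most $\frac14$ if $m(x)\le k$. The probability is at least $1-e^{-2}>\frac34$ if $m(x)\ge8k$. By Hoeffding's inequality, w.h.p. a yes in line 1 is correct, and line 2 is reached only when $m(x)<8k$.

In that case each batch has expected size at most $Z/2$. By the Chernoff bound, its size exceeds $Z$ with probability at most $e^{-Z/6}\le e^{-100\lambda}$.

By Hoeffding's inequality again, w.h.p. more than half of the runs on each batch are not overloaded. The majority value is then the true batch size at every agent. All comparisons are therefore correct, and bisection returns $\theta_k$.

*Memory.* The majority value is found with two registers by the Boyer–Moore rule [18]. This rule keeps a candidate and a count, and it returns the strict majority of a stream whenever one exists. All other steps keep a constant number of keys, counters and partial sums. Out-of-range values in overloaded runs are clipped.

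*Time.* A call takes $\tau$ rounds, and $\kappa\tau=\widetilde O(\gamma^{-2})$. One batch therefore takes $\widetilde O(\gamma^{-2})$ rounds, with an extra factor of at most $k^{2\alpha}$ in case (b). There are $\lceil\log_2M\rceil$ comparisons. Each has $O(1+k/Z_*)$ batches, because $Z\ge Z_*/2$.

If $Q\ge\max\{3,k^2\}$, then $\sqrt{(Q-1)/5}\ge k/3$. This proves (a) and (c). For (b), use
$$\frac{k}{Q^{1/(1+\alpha)}}=k^{\alpha/(1+\alpha)}\Big(\frac kQ\Big)^{1/(1+\alpha)}\le k^\alpha\Big(1+\frac kQ\Big).\qquad\blacksquare$$

### A. A Lower Bound in Terms of the Packet Alphabet

We prove the converse for a general memoryless channel. When a packet $x$ is received, the receiver observes an output with density $\psi(\cdot\mid x)$ with respect to a fixed measure. Define
$$Q_\psi=\int\sup_x\psi(y\mid x)\,dy .$$
For a noiseless alphabet of size $Q$, we have $Q_\psi=Q$.

**Theorem 3 (Lower bound).** Let $k\le n/2$ and $M\ge3$. Let $W^t=(1-q)I+q\mathbf 1\mathbf 1^\top/n$ with $0<q\le\frac12$, so that $\Gamma=1$ and $\gamma=q$. Suppose that after $T$ rounds, on every input, each agent decides correctly with probability at least $\frac23$. Then
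$$T\ge\frac{k}{13824\,q\,Q_\psi}.$$
This holds even if the agents have unlimited memory, shared randomness and their own identifiers, provided that a receiver observes only the channel output.

*Proof.* The transcript consists of all coins and all observations. Fix an input, and let $P$ be the law of the transcript. Let $P^v$ be its law when agent $v$ is *muted*, meaning that all packets sent by $v$ are lost.

*One round.* Given the past, let $\psi_j$ be the output density of the packet sent by $j$ in round $t$. Put $\Psi=\sum_j\psi_j$ and
$$c^v_t=q\int\frac{\psi_v^2}{\Psi}.$$
Since $\sum_v\psi_v^2\le\Psi\max_v\psi_v$, we have
$$\sum_vc_t^v\le qQ_\psi. \tag{6}$$
The Cauchy–Schwarz inequality gives $c_t^v\ge q/n$.

Receiver $i\ne v$ observes an output with density $\frac qn(\Psi-\psi_i)$, and it observes nothing with probability at least $\frac12$. Muting $v$ subtracts $\frac qn\psi_v$ from this density and adds $q/n$ to that probability. The $\chi^2$-divergence of the muted law from the original one is thus at most
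$$\frac qn\int\frac{\psi_v^2}{\Psi-\psi_i}+\frac{2q^2}{n^2}.$$

At any output, at most one index $i$ has $\psi_i>\Psi/2$. For that index the integrand is at most $\psi_v$. For every other index it is at most $2\psi_v^2/\Psi$.

The receivers are independent given the past, and $\chi^2$-divergence bounds Kullback–Leibler divergence. Summing over receivers, the Kullback–Leibler divergence of the round is at most
$$2c_t^v+\frac qn+\frac{2q^2}n\le4c_t^v .$$

*All rounds.* Fix $h>0$. Let $\tilde P$ be the law of the transcript when $v$ is muted in exactly those rounds $t$ with $\sum_{r\le t}c_r^v\le h$. This condition is determined before round $t$. The chain rule gives $D(\tilde P\|P)\le4h$, so $\mathrm{TV}(\tilde P,P)\le\sqrt{2h}$ by Pinsker's inequality.

The laws $\tilde P$ and $P^v$ coincide outside the event $E=\{\sum_{t\le T}c_t^v>h\}$. Hence
$$\mathrm{TV}(\tilde P,P^v)\le\tilde P(E)\le P(E)+\sqrt{2h}.$$
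By Markov's inequality,
$$\mathrm{TV}(P,P^v)\le2\sqrt{2h}+\frac1h\,\mathbb E_P\sum_{t\le T}c_t^v .$$
By (6), the average of this distance over any fixed set of $k$ agents $v$ is at most
$$2\sqrt{2h}+\frac{qQ_\psi T}{kh}. \tag{7}$$

*The hard inputs.* For $\mathcal S\subseteq[2k-1]$, give score $2\Delta$ to the agents in $\mathcal S$, score $\Delta$ to agent $n$, and score $0$ to all others. Agent $n$ must be selected if $|\mathcal S|=k-1$, and must not be selected if $|\mathcal S|=k$.

Choose $\mathcal S$ of size $k-1$ and $v\in[2k-1]\setminus\mathcal S$ uniformly at random, and put $\mathcal S'=\mathcal S\cup\{v\}$. When $v$ is muted, the decision of agent $n$ has the same law on both inputs. Therefore
$$\tfrac13\le\mathrm{TV}(P_{\mathcal S},P_{\mathcal S}^v)+\mathrm{TV}(P_{\mathcal S'},P_{\mathcal S'}^v).$$
Given either $\mathcal S$ or $\mathcal S'$, the agent $v$ is uniform on a set of $k$ agents. Averaging and applying (7),
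$$\frac13\le4\sqrt{2h}+\frac{2qQ_\psi T}{kh}.$$
Taking $h=1/1152$ proves the theorem. ∎

### B. Order of Complexity

**Corollary 1.** Fix $\gamma\in(0,\frac12]$ and $\Gamma=1$. Let $3\le M\le n^{O(1)}$, $k\le n/2$, $Q\ge3$ and $\min\{k,Q\}\le n^{1/3}$. In the worst case over networks satisfying Assumption 1, exact top-$k$ selection has round complexity
$$\Big(1+\frac kQ\Big)\,n^{o(1)}.$$

*Proof.* The hypothesis gives $k/n^{1/3}\le1+k/Q$. Apply Theorem 2(b) with arbitrarily small $\varepsilon$, and Theorem 3 with $q=\gamma$. ∎

In this range, the running time falls exponentially with the packet length until that length reaches about $\log_2k$ bits. For $k\le n^{1/3}$, polylogarithmic time requires $\log_2k-O(\log\log n)$ bits per packet, and $2\log_2k+O(1)$ bits suffice.

The algorithm is intended for well-mixing networks in which contacts seldom repeat. Its dependence on $\gamma$ is worse than the $\gamma^{-1/2}$ obtained in [1] for reliable static links.

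### C. Real-Valued Packets with Additive Noise

Suppose that each agent broadcasts one real number in $[-A,A]$, and that each reception adds independent $\mathcal N(0,\sigma^2)$ noise.

**Corollary 2.** Fix $\gamma\in(0,\frac12]$, $\Gamma=1$ and $\varepsilon\in(0,1]$, and let $A\ge20\sigma\sqrt\lambda$. Exact selection succeeds with probability at least $1-2/n$ in
$$\widetilde O\Big(k^\varepsilon\big(1+k\sigma/A+k/n^{1/3}\big)\Big)$$
rounds. For $k\le n/2$ and $M\ge3$, every algorithm needs $\Omega(k\sigma/A)$ rounds in the worst case.

*Proof.* Use $Q=1+\lfloor A/(10\sigma\sqrt\lambda)\rfloor\ge3$ levels spaced $20\sigma\sqrt\lambda$ apart, and decode each packet to the nearest level. A packet is misread with probability at most $2e^{-50\lambda}$. At most $nT\le n^3\lambda^{O(1)}$ packets are received, so a union bound and Theorem 2(b) give the upper bound.

The lower bound is Theorem 3 with $Q_\psi=1+2A/(\sigma\sqrt{2\pi})$. ∎

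## VII. Conclusion and Future Work

On well-mixing doubly stochastic networks, exact top-$k$ selection takes polylogarithmic time for $k\le n^{1/3}$ without acknowledgments, identifiers or repeated contacts. The agents outside the top-$k$ set make this possible, because the collisions they observe cancel the errors caused by packet loss. For $k$ in this range, we also determined the trade-off between time and packet length up to a subpolynomial factor.

The main question left by this paper is whether $k/n^{1/3}$ is the true complexity in this model when packets have $O(\log n)$ bits and $k$ is larger. It would also be useful to remove the common round counter, to improve the dependence on $\gamma$, and to reduce the logarithmic factors enough for practical network sizes.

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

Number the rounds of one call $1,\dots,\tau$. Let $P^{(r)}=W^\tau\cdots W^{r+1}$, with $P^{(\tau)}=I$. Then $\Pr\{\pi(i)=j\}=P^{(0)}_{ij}$.

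Apply Assumption 1 to the vector $e_j-(\omega_j/n)\mathbf 1$, whose squared norm is at most $\omega_j$. This gives
$$\Big|P^{(0)}_{ij}-\frac{\omega_j}n\Big|\le(1-\gamma)^\tau\sqrt{\frac{\omega_j}{\omega_i}}\le\Gamma ne^{-3\lambda}\,\frac{\omega_j}n\le\frac1{4n}\cdot\frac{\omega_j}n,$$
which is the first claim.

For the second claim, consider first a single call. Let $o_u^r$ be the agent that loaded the symbol held by agent $u$ after round $r$. Define
$$g_u^r(j)=\frac1\Gamma\sum_i\omega_iP^{(r)}_{iu}f_i(j),\qquad X_r=\sum_ug_u^r(o_u^r).$$
Stationarity of $\omega$ gives $0\le g_u^r\le\omega_u/\Gamma\le1$. The end values are $X_\tau=X/\Gamma$ and $X_0=\mu'/\Gamma$, where $\mu'=\sum_{i,j}\omega_iP^{(0)}_{ij}f_i(j)$.

Given the first $r-1$ rounds, each agent $u$ independently copies the register of agent $v$ with probability $W^r_{uv}$, where $v=u$ means no reception. Hence $X_r$ is a sum of independent $[0,1]$-valued variables. Its conditional mean is $X_{r-1}$, because $P^{(r)}W^r=P^{(r-1)}$. For $|a|\le1$, it follows that
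$$\mathbb E\big[e^{aX_r}\mid\text{past}\big]\le e^{(e^a-1)X_{r-1}}\le e^{(a+a^2)X_{r-1}}.$$

Start from $|a|\le1/(4\tau)$ and iterate the map $b\mapsto b+b^2$. By induction, for $r\le\tau$ the $r$-th iterate lies in $[a,a+4ra^2]$ and has modulus at most $2|a|$. Therefore
$$\mathbb E\exp\Big(\frac{a(X-\mu')-4\tau a^2\mu'}{\Gamma}\Big)\le1 .$$
This holds conditionally on everything before the call. It therefore remains true when $X$ and $\mu'$ are summed over several calls.

Take $a=\pm\delta/(8\tau)$ and apply Markov's inequality. Except with probability $2e^{-100\lambda}$,
$$|X-\mu'|\le\frac\delta2\mu'+\frac{800\Gamma\tau\lambda}{\delta}.$$
The first claim gives $|\mu'-\mu|\le\mu/(4n)\le\delta\mu/4$, and (1) follows. A sum of independent variables is the one-step case of the same argument. ∎

### B. Proof of Lemma 2

If the holders have mass $N'$, the mass that joins them in one call is a sum as in Lemma 1, with $\mu=N'(n-N')/n$.

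(a) While some but not all agents hold keys, each call has $\mu\ge1/(2\Gamma)$. Apply (1) with $\delta=\frac12$ to the first $\lceil100\Gamma\kappa\rceil$ calls. Afterwards, either every agent holds a key or $N'\ge25\kappa-2\kappa\ge16\kappa$.

If $16\kappa\le N'\le n/2$, then (1) with $\delta=\frac12$ shows that one call adds mass at least $N'/4-2\kappa\ge N'/8$. Since $(9/8)^6>2$, the mass exceeds $n/2$ within $6\lambda$ further calls.

From then on, each blank agent is filled with probability at least $0.43$ per call. After $200\lambda$ more calls, w.h.p. no blank agent remains. The total number of calls is at most $101\Gamma\kappa$.

(b) Here $N\ge Y=\kappa/\delta^2\ge16\kappa$. By the argument for (a), all agents are filled within $206\lambda$ calls, and nothing changes afterwards.

Consider one of these calls, with current values $N'\ge Y'\ge Y$, and put $b=1-N'/n$. The increments of $Y'$ and $N'$ have $\mu=bY'$ and $\mu=bN'$, respectively. Since $\kappa/\delta=\delta Y$, inequality (1) shows that each of $Y'$ and $N'$ is multiplied by $1+b\pm2\delta$.

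Their ratio is thus multiplied by $1\pm O(\delta)$ in each call, and by $1\pm O(\lambda\delta)$ in total. At the end $N'=n$, which proves the claim. ∎

### C. Proof of Lemma 3

We first compare $a$ with a given integer $y\in[0,n]$ by the following test.

1. Each agent tosses a fair coin. On heads, it takes key $1$ if it belongs to the set. On tails, it takes key $0$ with probability $y/n$. All other agents are blank. Spread these keys.
2. Repeat $2\lambda$ times: make three calls with the current bits loaded, and replace each bit by the majority of the three delivered bits.
3. Make $O(\lambda)$ calls with the resulting bits loaded. Each agent records the majority of the bits delivered to it.
4. Run Or on the set of agents that recorded $1$, and return its result.

Line 4 makes the agents agree w.h.p., whatever the value of $y$. Put $e=C\lambda\delta$ for a sufficiently large constant $C$. We claim that w.h.p. the test returns $1$ if $y\le(1-e)a$, and returns $0$ if $y\ge(1+e)a$.

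By (1), the initial masses of keys $1$ and $0$ are $a/2\pm\frac32\delta a$ and $y/2\pm\delta(y/2+a)$. By Lemma 2, the fraction of the total mass that holds key $1$ after line 1 is
$$\big(1\pm O(\lambda\delta)\big)\frac a{a+y}.$$
Put $\delta_0=\sqrt{\kappa/n}\le\delta$. In either case of the claim, this fraction is on the correct side of $\frac12$ by a margin of at least $48\delta_0$.

Consider one repetition of line 2, and let $\vartheta$ be the current fraction of ones. For $r=0,1,2,3$, let $V_r$ be the $\omega$-weighted sum over agents of the probability that the majority is $1$, given the first $r$ delivered bits and treating the others as independent Bernoulli$(\vartheta)$ variables.

Then $V_0=n(3\vartheta^2-2\vartheta^3)$, and $V_3$ is the new mass of ones. For $r\ge1$, the quantity $V_r$ is a sum as in Lemma 1 with $\mu=V_{r-1}\le n$. Three applications of (1) with parameter $\delta_0$ show that the new fraction is
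$$3\vartheta^2-2\vartheta^3\pm6\delta_0 .$$

A margin $b$ therefore becomes at least $\frac32b-2b^3-6\delta_0$. This is at least $\frac54b$ for $48\delta_0\le b\le\frac14$. It is at least $\frac14$ for $\frac14\le b\le\frac12$, since $\delta_0$ is small. Because $\delta_0\ge n^{-1/2}$, the margin is at least $\frac14$ after $2\lambda$ repetitions.

By Lemma 1 and Hoeffding's inequality, every agent then records the correct bit in line 3 w.h.p. This proves the claim.

Estimate performs integer bisection on $[0,n]$. It raises the lower endpoint when the test returns $1$, and lowers the upper endpoint otherwise. After at most $\lambda$ tests the endpoints are adjacent. By the claim, the lower one is below $(1+e)a$ and the upper one is above $(1-e)a$.

The output $\hat a$ is the upper endpoint, so $|\hat a-a|\le ea+1=O(\lambda\delta a)$. Each test uses $O(\kappa)$ calls, the symbols $0$, $1$ and blank, and a constant number of registers. ∎

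### D. Proof of Lemma 4

Let
$$G(x)=\exp\Big(-\frac x{1-x}\Big)=\sum_{m\ge0}G_mx^m,\qquad G_0=1.$$
On the open unit disc, $\operatorname{Re}\frac x{1-x}>-\frac12$. Hence $|G|\le e^{1/2}$ there, and Cauchy's estimate gives $|G_m|\le2$.

Put $d=\lceil\eta^{-1}\ln(32Z/\eta)\rceil$ and $F(x)=-\sum_{m=1}^dG_mx^m$. Then $d=O(\log^2(2Z))$ and $\|F\|\le2d$.

For $x\in[1-3\eta,1-\eta]$, we have $x/(1-x)\ge1/(6\eta)=\ln(16Z)$. Therefore
$$|F(x)-1|\le G(x)+\sum_{m>d}2(1-\eta)^m\le\frac1{16Z}+\frac{2e^{-\eta d}}\eta\le\frac1{8Z}.\qquad\blacksquare$$

### E. Proof of Lemma 5

Hermite interpolation gives a polynomial $F$ of degree at most $L^2$ such that $F(0)=0$ and, for $j=1,\dots,L$,
$$F(j/L)=j,\qquad F'(j/L)=\dots=F^{(L-1)}(j/L)=0.$$
By Taylor's theorem, there is a constant $C_L$ such that $|F(x)-j|\le C_L|x-j/L|^L$ on $[0,1]$.

On the intervals of Assumption 2, this is at most $C_L(3c)^LZ^{-\alpha L}$. Since $\alpha L\ge1$, it is at most $1/(8Z)$ for a sufficiently small $c\le\frac16$. ∎

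### F. Proof of Lemma 6

Take $F(x)=1-(1-x)^d$ with $d=\lceil2\Gamma^2\ln(8Z)\rceil$. For $1/(2\Gamma^2)\le x\le1$,
$$|F(x)-1|\le e^{-d/(2\Gamma^2)}\le\frac1{8Z}.$$
Moreover, $\|F\|\le2^d\le2(8Z)^{2\Gamma^2\ln2}$, and $2\ln2<1.4$. ∎
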